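\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\def\R{{\mathbb{R}}}
\def\N{{\mathbb{N}}}
\def\ep{\varepsilon}
\def\supp{{\rm supp}}
\def\dist{{\rm dist}}
\def\be{\begin{equation}}
\def\en{\end{equation}}
\numberwithin{equation}{section}

\title{\large \bf EXACT LOCALIZATION \\ FOR HYPERBOLIC MEASURES
\thanks{Key words: Hyperbolic (convex) measures, localization, needles,
mean value theorem, dilation of sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Let $\mu$ be an $\alpha$-concave Radon probability measure on a topological vector space whose dual separates points, and let $\alpha \leq \frac{1}{k+1}$. We show that the integrals of any $k+1$ continuous integrable functions are reproduced exactly by one needle of dimension at most $k$. Given $k$ integrable Borel functions, $\mu$ is a mixture of such needles, each reproducing the $k$ integrals. Both counts are optimal, and completeness of the space is not needed. The assumption on the dual cannot be dropped: localization fails for a log-concave measure on a separable $F$-space.
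\end{abstract}


\section{Introduction}

\noindent
This note is concerned with two questions about the localization lemma of Lov\'asz and Simonovits [L-S]: how much of a measure can be kept on a single needle, and what has to be assumed about the ambient space. We start from the infinite dimensional form of the lemma.

All vector spaces below are real and Hausdorff, and all measures are finite and Radon. Following Borell [Bor1-2], a measure $\mu$ on a topological vector space $E$ is $\alpha$-concave, $-\infty \leq \alpha \leq 1$, when
\be
\mu\big((1-t)A + tB\big) \geq \big[(1-t)\mu(A)^\alpha + t\mu(B)^\alpha\big]^{1/\alpha}
\en
for all $t \in (0,1)$ and all compact sets $A,B$ of positive measure. The mean on the right is the geometric mean for $\alpha = 0$ (log-concave measures) and the minimum for $\alpha = -\infty$ (hyperbolic measures). Bobkov and Melbourne proved the following.

\vskip5mm
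{\bf Theorem 1.1} ([B-M], Theorem 1.2). {\it Suppose that $E$ is complete and locally convex, and that $\mu$ is $\alpha$-concave. If two lower semicontinuous $\mu$-integrable functions have positive integrals with respect to $\mu$, then they have positive integrals with respect to some $\alpha$-concave measure supported on a segment.}

\vskip5mm
In $\R^n$, one of the two inequalities may be replaced by an equality for a continuous function [K-L-S]. Fradelizi and Gu\'edon [F-G1-2] explained this by means of extreme points and treated several constraints. Their theorem allows one to keep $k$ equalities and one more inequality, for continuous functions on a compact set, on a measure of dimension at most $k$. A recent survey is [K-V].

We show that the last inequality can be made an equality as well, with no increase in dimension. A probability measure on $\R^d$, $d \geq 1$, $\alpha \leq \frac1d$, is called $\alpha$-affine if it is concentrated on an open convex set and has there a density
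$$
c\,l(x)^{\frac{1}{\alpha} - d} \quad (\alpha \neq 0), \qquad\quad e^{-l(x)} \quad (\alpha = 0).
$$
Here $l$ is affine, it is positive when $\alpha \neq 0$, and $1/\alpha = 0$ for $\alpha = -\infty$. With $\alpha$ fixed, a {\it $k$-needle} in $E$ is a point mass, or the image of an $\alpha$-affine measure on $\R^d$, $d \leq k$, under an affine map $\R^d \to E$ (not necessarily injective). A $k$-needle is $\alpha$-concave and has dimension at most $k$. The $1$-needles are the usual ones, except that their supports may be half-lines.

We say that $E$ is {\it dually separated} if its continuous linear functionals separate points. This includes all locally convex spaces, complete or not, and also spaces such as $\ell^p$ and $H^p$ with $0<p<1$.

\vskip5mm
{\bf Theorem 1.2.} {\it Let $k \geq 1$ and $-\infty \leq \alpha \leq \frac{1}{k+1}$. Let $\mu$ be an $\alpha$-concave probability measure on a dually separated space $E$, concentrated on a convex Borel set $F$. Suppose that a Borel map $u:F \to \R^{k+1}$ is $\mu$-integrable and is continuous on every finite dimensional section of $F$. Then there is a $k$-needle $\nu$, concentrated on $F$, such that $u$ is $\nu$-integrable and
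\be
\int u\,d\nu = \int u\,d\mu.
\en}

The restriction on $\alpha$ only excludes measures that already have dimension at most $k$ (cf. Section 2). The analogous statement for $k=0$ is the classical mean value theorem for integrals. To our knowledge, the case $k=1$ is new even in the plane. For a convex body $K \subset \R^n$, it says that if $u,v$ are continuous on $K$ and $\int_K u\,dx = \int_K v\,dx = 0$, then
$$
\int_0^1 u((1-t)a + tb)\,l(t)^{n-1}\,dt \, = \, \int_0^1 v((1-t)a + tb)\,l(t)^{n-1}\,dt \, = \, 0
$$
for some $a,b \in K$ and some positive affine function $l$ on $(0,1)$. Thus the integrals of a continuous {\it complex} function over needles take every value that its integrals over $\alpha$-concave probability measures on $K$ take ($\alpha \leq \frac12$). In particular, non-vanishing of such integrals is a one dimensional question.

With one function fewer, no continuity is required, and the needles may be chosen so that they average to $\mu$.

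\vskip5mm
{\bf Theorem 1.3.} {\it Let $k$, $\alpha$, $E$ and $\mu$ be as in Theorem $1.2$, and let $u:E \to \R^k$ be a $\mu$-integrable Borel map. There is a Radon probability measure $\pi$ on the space of probability measures on $E$, with the weak topology, such that
\be
\mu(A) = \int \nu(A)\,d\pi(\nu) \qquad \mbox{for all Borel } A \subset E,
\en
and $\pi$-almost every $\nu$ is a $k$-needle satisfying $(1.2)$.}

\vskip5mm
{\bf Corollary 1.4.} {\it Let $k$, $\alpha$, $E$, $\mu$ and $F$ be as in Theorem $1.2$. If $\mu$-integrable Borel functions $u_0,\dots,u_k$ have positive integrals with respect to $\mu$, then they have positive integrals with respect to some $k$-needle whose support is a compact subset of $F$.}

\vskip5mm
For $k=1$ this contains Theorem 1.1, with completeness and semicontinuity removed and with local convexity weakened. (For $\alpha > \frac12$, Theorem 1.1 is immediate, since $\mu$ then lives on a line.) As a consequence, the dilation inequality of [B-M] holds on all dually separated spaces. For a measure of dimension greater than $k$, the number of functions cannot be increased in any of the three statements above.

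For continuous functions on a compact subset of $\R^n$, Theorem 1.3 is essentially the result of [F-G1-2] combined with Choquet's theorem. Decompositions into one dimensional pieces go back to [P-W] and [G-M], cf. also [A], and were constructed on Riemannian manifolds by Klartag [Kl]. In those works the pieces are disjoint and the densities need not be $\alpha$-affine, whereas in (1.3) the needles may overlap. The extension of Klartag's transport construction to several constraints does not preserve the integrals in general, as Ciosmak [C] showed. What is new in Theorem 1.3 is that it holds for Borel functions without any compactness, metrizability or completeness. The proof in [B-M] requires convex compact sets of large measure, and ours does not use them.

Since (1.1) makes no reference to linear functionals, one may ask whether they are needed at all. Some assumption of this kind is needed. Recall that an $F$-space is a complete metrizable topological vector space.

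\vskip5mm
{\bf Theorem 1.5.} {\it There is a log-concave probability measure $\mu$ on a separable $F$-space, concentrated on a $\sigma$-compact set which meets every line in at most three points. Moreover, there are bounded continuous functions $u,v$ with positive $\mu$-integrals such that no hyperbolic measure supported on a line gives positive integrals to both.}

\vskip5mm
The note is arranged as follows. Section 2 contains the finite dimensional arguments, including the degree argument that is responsible for the additional equality. Theorem 1.3 and Corollary 1.4 are proved in Section 3, and Theorem 1.2 in Section 4, where optimality is also discussed. Section 5 deals with dilations. The measure of Theorem 1.5 is constructed in Section 6.


\section{Dimension, densities and cuts}

\noindent
We write $\rho(f) = \int f\,d\rho$, and $T\rho$ for the image of $\rho$ under a map $T$. The dimension $\dim(\rho)$ is that of the affine hull of $\supp(\rho)$. A finite dimensional affine subspace of $E$ is closed and carries the Euclidean topology, so it may be identified with $\R^d$. The zero measure is regarded as $\alpha$-concave.

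\vskip5mm
{\bf Theorem 2.1} ([Bor1-2]). {\it A measure of dimension $d \geq 1$ on $\R^d$ is $\alpha$-concave if and only if $\alpha \leq \frac1d$ and it has a density $h(V(x))$ on an open convex set $\Omega$, vanishing outside $\Omega$, where
$$
h(s) = c\,s^{\frac1\alpha - d} \quad (\alpha \neq 0), \qquad\quad h(s) = e^{-s} \quad (\alpha = 0).
$$
The function $V$ is convex for $\alpha \leq 0$, concave for $\alpha>0$, and positive for $\alpha \neq 0$.}

\vskip5mm
Note that a convex set of full measure is dense in $\Omega$, and hence contains $\Omega$.

The class of $\alpha$-concave measures is stable under multiplication by positive constants, restriction to convex Borel sets, and continuous affine maps. It is also weakly closed. Indeed, let $\rho_i \to \rho$, let $A,B$ be compact sets of positive $\rho$-measure, and let $D$ be a closed neighborhood of $(1-t)A+tB$. There are open sets $A' \supset A$, $B' \supset B$ with $(1-t)A'+tB' \subset D$. Apply (1.1) to $\rho_i$ and to compact subsets of $A',B'$, pass to the limit, and take the infimum over $D$.

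If $E$ is dually separated, then $\dim(\rho) \geq d$ if and only if $\dim(T\rho) = d$ for some continuous linear $T:E \to \R^d$. By Theorem 2.1, an $\alpha$-concave measure with $\alpha > \frac{1}{k+1}$ therefore has dimension at most $k$.

The first assertion of the next lemma is the usual bisection by the Borsuk--Ulam theorem (cf. [G-M], [F-G2]). The second says that in the critical dimension, where bisection may be impossible, one can still shrink the domain.

\vskip5mm
{\bf Lemma 2.2.} {\it Let $\lambda$ be a measure with a positive density on an open convex set $W \subset \R^n$, and let $U:W \to \R^m$ be integrable with $\lambda(U) = 0$. Suppose that $\int_H U\,d\lambda \neq 0$ for every half-space $H$ whose boundary meets $W$. Then $n \leq m$. If $n=m$, then $\int_C U\,d\lambda = 0$ for some compact convex set $C \subset W$ with non-empty interior.}

\vskip5mm
{\bf Proof.} We may assume that $0 \in W$. For $p$ in the closed unit ball of $\R^n$ and a convex set $D \subset W$, put
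$$
H_p = \{y \in \R^n: \langle y,p\rangle \leq 1-|p|\}, \qquad
\Psi_D(p) = \int_{D \cap H_p} U\,d\lambda.
$$
Hyperplanes have measure zero, so $\Psi_D$ is continuous by dominated convergence. On the unit sphere, $\Psi_W$ is odd and does not vanish. The Borsuk--Ulam theorem gives $n \leq m$.

Let $n=m$. By Borsuk's theorem ([D], Chapter 1), the degree of $\Psi_W$ on the unit ball with respect to $0$ is odd. Choose a compact convex set $D \subset W$, containing $0$ in its interior, such that
$$
\int_{W \setminus D} |U|\,d\lambda \, < \, \min_{|p|=1} |\Psi_W(p)|.
$$
The linear homotopy between $\Psi_W$ and $\Psi_D$ has no zeros on the sphere. Hence $\Psi_D$ also has odd degree, and $\Psi_D(p) = 0$ for some $|p|<1$. The set $C = D \cap H_p$ is a neighborhood of $0$ and has the required properties.
\qed

\vskip5mm
Next we pass to the region bounded by the graph of $V$. This is a classical device, related to the step in [L-S] which makes the weight affine.

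\vskip5mm
{\bf Lemma 2.3.} {\it Let $\nu$ be an $\alpha$-concave probability measure of dimension $d \geq 1$ on $\R^d$ which is not $\alpha$-affine, and let $\alpha \leq \frac{1}{d+1}$. Then $\nu$ is the projection of an $\alpha$-affine measure $\lambda$ on an open convex set $W \subset \Omega \times \R$. For no half-space $H$ whose boundary meets $W$ is the projection of $\lambda|_H$ a multiple of $\nu$.}

\vskip5mm
{\bf Proof.} In the notation of Theorem 2.1, take
$$
W = \{(x,s): x \in \Omega,\ s > V(x)\} \ \ (\alpha \leq 0), \quad
W = \{(x,s): x \in \Omega,\ 0 < s < V(x)\} \ \ (\alpha > 0),
$$
and let $\lambda$ have density $|h'(s)|$ on $W$. This density is $e^{-s}$ or a multiple of $s^{1/\alpha - (d+1)}$. So $\lambda$ is $\alpha$-affine, and its projection has density $h(V)$.

Suppose that $\lambda|_H$ projects to $c\nu$. Then $0<c<1$, and the complementary half-space gives $(1-c)\nu$. The boundary of $H$ cannot be vertical, so it is the graph of an affine function $l$. One of the two projections has density $h(\max(V,l))$ if $\alpha \leq 0$, and $h(\min(V,l^+))$ if $\alpha>0$. By continuity this density equals $c'h(V)$ everywhere on $\Omega$, with $0<c'<1$. This forces $h(l) = c'h(V)$ on $\Omega$. Thus $V-l$ is constant ($\alpha = 0$) or $V/l$ is constant ($\alpha \neq 0$), and $\nu$ is $\alpha$-affine, a contradiction.
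\qed

\vskip5mm
{\bf Definition 2.4.} Fix $\alpha$ and a Borel map $u:E \to \R^m$. A measure $\rho$ is {\it balanced} if it is $\alpha$-concave, $u$ is $\rho$-integrable, and $\rho(u) = 0$. A {\it splitting} of a balanced probability measure $\nu$ is a representation $\nu = \rho_1 + \rho_2$ with balanced $\rho_1,\rho_2$. We call $\nu$ {\it indecomposable} if $\rho_1$ is a multiple of $\nu$ in every splitting.

\vskip5mm
{\bf Lemma 2.5.} {\it Let $\nu$ be indecomposable, of dimension $d \leq m$.

\vskip2mm
$a)$ If $\alpha \leq \frac{1}{m+1}$, then $\nu$ is an $m$-needle.

$b)$ If $m \geq 2$ and $\alpha \leq \frac1m$, then either $\nu$ is an $(m-1)$-needle, or $d \geq 1$ and some balanced probability measure is concentrated on a compact convex subset of the relative interior of $\supp(\nu)$.}

\vskip5mm
{\bf Proof.} Point masses are needles, so let $d \geq 1$, and identify the affine hull of $\supp(\nu)$ with $\R^d$. Whenever Lemma 2.3 applies to $\nu$, the measure $\lambda$ and the map $U(x,s) = u(x)$ satisfy the hypothesis of Lemma 2.2. Otherwise the restrictions of $\lambda$ to two complementary half-spaces would project to a splitting of $\nu$ into measures not proportional to $\nu$.

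$a)$ If $\nu$ is $\alpha$-affine, we are done. If not, Lemma 2.3 applies and Lemma 2.2 gives $d+1 \leq m$. Hence $\nu$, being the projection of $\lambda$, is an $m$-needle.

$b)$ If $d=m$, then $\nu$ and $u$ themselves satisfy the hypothesis of Lemma 2.2, and the normalized restriction of $\nu$ to $C$ gives the second alternative. Let $d \leq m-1$. If $\nu$ is $\alpha$-affine, it is an $(m-1)$-needle. If not, Lemma 2.3 applies. For $d+1 \leq m-1$ it exhibits $\nu$ as an $(m-1)$-needle. For $d+1 = m$, Lemma 2.2 provides a compact convex set $C \subset W$, and the normalized projection of $\lambda|_C$ gives the second alternative.
\qed


\section{Decomposition into needles}

\noindent
In Sections 3--5 the space $E$ is dually separated. Denote by $\mathcal{P}_\alpha$ the set of $\alpha$-concave probability measures on $E$, with the weak topology. Both $E$ and $\mathcal{P}_\alpha$ are completely regular. We use three standard facts about Radon measures on such spaces ([Bog], Chapters 7--9).

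\begin{itemize}
\itemsep=0pt
\item A bounded, uniformly tight family of measures is relatively weakly compact.
\item Integration commutes with suprema of bounded increasing nets of continuous functions.
\item Under a continuous surjection of compact spaces, every measure on the target is the image of a measure on the source.
\end{itemize}

We say that a probability measure $\pi$ on $\mathcal{P}_\alpha$ {\it represents} $\mu$ if $\int \nu(f)\,d\pi(\nu) = \mu(f)$ for all $f$ in the space $C_b(E)$ of bounded continuous functions. By the second fact, (1.3) then holds for open sets. By the monotone class argument, $\nu \mapsto \nu(A)$ is Borel and (1.3) holds for all Borel sets $A$. The identity therefore extends to all $\mu$-integrable Borel functions.

\vskip5mm
{\bf Theorem 3.1.} {\it Let $-\infty \leq \alpha \leq 1$, and let $u:E \to \R^m$ be Borel. Every balanced probability measure $\mu$ is represented by some $\pi$ such that $\pi$-almost every $\nu$ is balanced, indecomposable, and of dimension at most $m$.}

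\vskip5mm
The choice of a maximal representing measure below is borrowed from Choquet theory, cf. [Ph].

\vskip5mm
{\bf Proof.} {\it Step} 1: Compactness. Choose compact sets $K_n \subset E$, not necessarily convex, with $\mu(E \setminus K_n) \leq 4^{-n}$. The sets
$$
\mathcal{T}_j = \big\{\nu \in \mathcal{P}_\alpha: \nu(E \setminus K_n) \leq 2^{-n} \ \ {\rm for \ all} \ n \geq j\big\}
$$
are closed and uniformly tight, hence compact. If $\pi$ represents $\mu$, then $\pi(\mathcal{T}_j) \geq 1 - 2^{1-j}$ by Markov's inequality. So the measures representing $\mu$ form a compact set.

Take bounded continuous maps $g_n:E \to \R^m$ with $\mu(|u-g_n|) \leq 2^{-n}$. For every $\pi$ representing $\mu$,
\be
\int \nu(|u-g_n|)\,d\pi(\nu) \leq 2^{-n}.
\en
Hence, on the set of such $\pi$, the functional $\int |\nu(u)|\,d\pi(\nu)$ is the uniform limit of the continuous functionals $\int |\nu(g_n)|\,d\pi(\nu)$. Its zero set $\mathcal{D}$ is therefore compact. It contains the point mass at $\mu$.

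For $f \in C_b(E)$, put $q_f(\rho) = \rho(f)^2/\rho(E)$ and $q_f(0) = 0$. This function is weakly continuous and homogeneous of degree one. The image of $\mathcal{D}$ under the map $\pi \mapsto (\int q_f\,d\pi)_{f \in C_b(E)}$ is compact. By Zorn's lemma, it has a maximal element for the coordinatewise order. Fix $\pi \in \mathcal{D}$ which is mapped to such an element.

\vskip2mm
{\it Step} 2: We claim that, for each $f \in C_b(E)$ and $\pi$-almost every $\nu$, all splittings of $\nu$ satisfy
\be
\rho_1(f) = \rho_1(E)\,\nu(f).
\en
Put $G_f(\rho_1,\rho_2) = q_f(\rho_1) + q_f(\rho_2) - q_f(\rho_1+\rho_2)$. If the masses $a_i = \rho_i(E)$ are positive, then
$$
G_f = \frac{a_1a_2}{a_1+a_2}\,\Big(\frac{\rho_1(f)}{a_1} - \frac{\rho_2(f)}{a_2}\Big)^2,
$$
and otherwise $G_f = 0$. Thus $G_f \geq 0$, and (3.2) is equivalent to $G_f = 0$.

By (3.1) and Egorov's theorem, $\pi$ is concentrated on countably many compact sets $\mathcal{K}$, each contained in some $\mathcal{T}_j$, on each of which $\nu(|u-g_n|) \to 0$ uniformly. Fix such a set $\mathcal{K}$ and $\ep>0$. The pairs of $\alpha$-concave measures $(\rho_1,\rho_2)$ with $\rho_1+\rho_2 \in \mathcal{K}$ form a compact set. On this set $\rho_i(u)$ is continuous, as the uniform limit of $\rho_i(g_n)$. Hence
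$$
S = \big\{(\rho_1,\rho_2): \rho_1,\rho_2 \ {\rm are \ balanced},\ \ \rho_1+\rho_2 \in \mathcal{K},\ \ G_f(\rho_1,\rho_2) \geq \ep\big\}
$$
is compact, and so is its image $\mathcal{K}'$ under addition. Let $\tau$ be a measure on $S$ whose image is $\pi|_{\mathcal{K}'}$.

The masses $a_i$ are positive on $S$. Define $\pi'$ by replacing $\pi|_{\mathcal{K}'}$ with the sum, over $i=1,2$, of the images of $a_i\tau$ under the continuous maps $(\rho_1,\rho_2) \mapsto \rho_i/a_i$. Then $\pi' \in \mathcal{D}$, and for every $g \in C_b(E)$,
$$
\int q_g\,d\pi' - \int q_g\,d\pi \, = \, \int_S G_g\,d\tau \, \geq \, 0.
$$
For $g=f$ this difference is at least $\ep\,\pi(\mathcal{K}')$. By maximality, $\pi(\mathcal{K}') = 0$. Taking the union over the sets $\mathcal{K}$ and over rational $\ep$ proves the claim.

\vskip2mm
{\it Step} 3: Let $T:E \to \R^d$ be linear and continuous. Apply Step 2 to $f = \varphi \circ T$, where $\varphi$ runs over a countable subset of $C_b(\R^d)$ which determines measures. We find that, for $\pi$-almost every $\nu$,
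\be
T\rho_1 = \rho_1(E)\,T\nu \qquad \mbox{for all splittings of } \nu.
\en
The set $O_T = \{\nu \in \mathcal{P}_\alpha: \dim(T\nu) = d\}$ is open. Indeed, $\nu \in O_T$ means that $T\nu$ charges $d+1$ open balls which no hyperplane meets simultaneously. The set $\{\dim(\nu) \geq d\}$ is the union of all $O_T$. Since $\pi$ is Radon, countably many of them cover it up to a null set.

Let $\nu \in O_T$ be balanced and satisfy (3.3). The measure $T\nu$ has a positive density on an open convex set $\Omega$. Let $U$ be the conditional expectation of $u$ given $T$, under $\nu$. If the boundary of a half-space $H$ met $\Omega$ and $\int_H U\,d(T\nu) = 0$, then the restrictions of $\nu$ to $T^{-1}(H)$ and to its complement would violate (3.3). So $d \leq m$ by Lemma 2.2. Taking $d = m+1$, we conclude that $\dim(\nu) \leq m$ almost everywhere.

Finally, let $1 \leq d \leq m$. Almost every $\nu$ of dimension $d$ lies in one of countably many sets $O_T$ and satisfies (3.3) for that $T$. Then $T$ is injective on the affine hull of $\supp(\nu)$, so (3.3) says that $\nu$ is indecomposable. Point masses are indecomposable as well.
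\qed

\vskip5mm
{\bf Proof of Theorem 1.3.} Apply Theorem 3.1 to $u - \mu(u)$ with $m=k$, and then Lemma 2.5 $a)$.
\qed

\vskip5mm
{\bf Proof of Corollary 1.4.} Apply Theorem 1.3 to $(u_1,\dots,u_k)$. Almost every $\nu$ is concentrated on $F$ and integrates $u_0$. Since $\int \nu(u_0)\,d\pi(\nu) > 0$, we obtain a $k$-needle $\nu$ with $\nu(F) = 1$ and $\nu(u_i)>0$ for all $i$. If it is a point mass, we are done. Otherwise $\nu = T\lambda$, where $T$ is affine and $\lambda$ is $\alpha$-affine on an open convex set $\Omega$. The convex set $T^{-1}(F)$ has full measure, so it contains $\Omega$. It remains to restrict $\lambda$ to a sufficiently large convex body in $\Omega$ and to normalize.
\qed


\section{Proof of Theorem 1.2 and optimality}

\noindent
Theorem 3.1 alone would give dimension $k+1$. We remove one more dimension by minimizing the support.

\vskip5mm
{\bf Proof of Theorem 1.2.} Subtracting a constant and extending by zero outside $F$, we may assume that $u$ is defined on $E$ and $\mu(u) = 0$. Put $m = k+1$. By Theorem 3.1, there is an indecomposable measure $\nu_0$ of dimension at most $m$ with $\nu_0(F) = 1$. If it is a $k$-needle, we are done.

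Otherwise, by Lemma 2.5 $b)$, some compact convex set $K$ in the relative interior of $\supp(\nu_0)$ carries a balanced probability measure. This set is finite dimensional and lies in $F$, so $u$ is continuous on $K$.

For a compact convex set $C \subset K$, let $\mathcal{S}(C)$ be the set of balanced probability measures concentrated on $C$. By the continuity of $u$, it is weakly compact. If $(C_i)$ is a chain of such sets with $\mathcal{S}(C_i) \neq \emptyset$, then
$$
\mathcal{S}\Big(\bigcap_i C_i\Big) = \bigcap_i \mathcal{S}(C_i) \neq \emptyset.
$$
By Zorn's lemma, there is a minimal compact convex set $K_0 \subset K$ with $\mathcal{S}(K_0) \neq \emptyset$.

Apply Theorem 3.1 to an element of $\mathcal{S}(K_0)$. This gives an indecomposable $\nu \in \mathcal{S}(K_0)$ of dimension at most $m$. The relative interior of a compact convex set of positive dimension is a proper subset of it. So the second alternative in Lemma 2.5 $b)$ would contradict the minimality of $K_0$. Hence $\nu$ is a $k$-needle.
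\qed

\vskip5mm
{\bf Examples 4.1.}

1. {\it The number of functions.} Let $\mu$ be any $\alpha$-concave probability measure with $\dim(\mu) \geq k+1$. Choose a continuous linear $T:E \to \R^{k+1}$ with $\dim(T\mu) = k+1$, and $k+2$ open balls of positive $T\mu$-measure which no hyperplane meets simultaneously. Let $\varphi_i \geq 0$ be bounded and continuous, and positive exactly on the $i$-th ball. The $k+2$ functions
$$
u_i = \varphi_i \circ T - \frac12\,\mu(\varphi_i \circ T)
$$
have positive $\mu$-integrals. Any probability measure which gives them all positive integrals charges the preimages of all the balls, and so has dimension at least $k+1$. Thus no further function can be added in Theorem 1.2 or in Corollary 1.4. By the proof of the corollary, the same is true of Theorem 1.3.

\vskip2mm
2. {\it Continuity.} Theorem 1.2 may fail if $u$ is discontinuous at a single point. Let $\mu$ be uniform on the unit ball of $\R^{k+1}$, and let $u(x) = x/|x|^{k+1}$ for $x \neq 0$, with $u(0) \neq 0$. Then $u$ is integrable and $\mu(u) = 0$. Let $\nu$ be a hyperbolic probability measure of dimension $d \leq k$. If the origin is not in the relative interior of its support, some linear functional of $u$ is positive $\nu$-almost everywhere. If the origin is in the relative interior and $d \geq 1$, then $|u| = |x|^{-k}$ is not $\nu$-integrable. In the remaining case $\nu(u) = u(0) \neq 0$. So (1.2) never holds.


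\section{Dilation of sets}

\noindent
Let $m_\Delta$ be the uniform distribution on a segment $\Delta$, which may be a single point. For a Borel subset $B$ of a convex set $F$ and $0<\delta<1$, let $B^\delta$ be the union of all segments $\Delta \subset F$ with $m_\Delta(B) > \delta$. Put
$$
R(p) = 1 - \bigg[\frac{(1-p)^\alpha - (1-\delta)}{\delta}\bigg]_+^{1/\alpha}, \qquad 0 \leq p \leq 1,
$$
with $R(p) = 1 - (1-p)^{1/\delta}$ for $\alpha = 0$. This function is continuous, with $R(0) = 0$ and $R(1) = 1$.

\vskip5mm
{\bf Corollary 5.1.} {\it Let $\mu$ be an $\alpha$-concave probability measure, $-\infty < \alpha \leq 1$, on a dually separated space, concentrated on a convex Borel set $F$. For every Borel set $B \subset F$, the inner measure of $B^\delta$ satisfies
\be
\mu_*(B^\delta) \geq R(\mu(B)).
\en}

In $\R^n$ this is due to Nazarov, Sodin and Vol'berg [N-S-V] for $\alpha = 0$, and to Bobkov and Nazarov [B-N] and Fradelizi [F] in general. For complete locally convex spaces and closed $F$, it is the dual form of Theorem 1.3 in [B-M]. We use (5.1) as known when $F$ is an interval of the real line.

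\vskip5mm
{\bf Proof.} By inner regularity, we may assume that $B$ is compact. We may also replace $F$ with the convex hull of a $\sigma$-compact subset of full measure containing $B$. Then $F$ is $\sigma$-compact. The function $(x,y) \mapsto m_{[x,y]}(B)$ is upper semicontinuous, so the set of pairs in $F \times F$ where it exceeds $\delta$ is $\sigma$-compact. Hence $B^\delta$ is $\sigma$-compact.

Apply Theorem 3.1 with $m=1$ and $u = 1_B - \mu(B)$. Almost every $\nu$ has dimension at most one and satisfies $\nu(F) = 1$ and $\nu(B) = \mu(B)$. If $\dim(\nu) = 1$, the relative interior of its support lies in $F$, and the one dimensional inequality gives $\nu(B^\delta) \geq R(\mu(B))$. For point masses the same bound follows from $B \subset B^\delta$. Now integrate with respect to $\pi$.
\qed


\section{A log-concave measure without needles}

\noindent
To prove Theorem 1.5, we start from a measure on a linearly independent set. We then impose enough relations $z = (1-t)x + ty$ to force (1.1). The relations will contain no cycles, so that they produce no other collinear points.

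Equip the space of bounded sequences with the norm $|x| = \sum_n 2^{-n}|x_n|$. The cube $Q = [0,1]^{\N}$ is compact and connected, and has diameter $1$. Enumerate the finite sequences of rationals from $[0,1]$ as $q_1,q_2,\dots$, and let $n_i$ be the length of $q_i$. Take disjoint Cantor sets $S_i \subset (0,1)$ and put
$$
K_i = \big\{(q_i,s^{n_i+1},s^{n_i+2},\dots): s \in S_i\big\}, \qquad X = \bigcup_i K_i.
$$
The $K_i$ are disjoint Cantor sets, and every non-empty open subset of $Q$ contains one of them. The set $X$ is linearly independent, by the Vandermonde determinant. Identify each $K_i$ with $\{0,1\}^{\N}$, and let $\sigma_i$ be the fair coin measure on it. Then $\sigma = \sum_i 2^{-i}\sigma_i$ is a probability measure with support $Q$.

A {\it cell} of depth $d$ is a subset of some $K_i$ obtained by fixing the first $d$ digits. The {\it density} of a set $A$ in a cell $P$ is $\sigma(A \cap P)/\sigma(P)$. A {\it box} is a product $P \times P' \times P'' \times I$ of three cells and a compact interval $I \subset (0,1)$. A quadruple $(A,B,C,t)$ is {\it $\eta$-dense} in this box if $t \in I$ and the densities of $A,B,C$ in $P,P',P''$, respectively, are at least $\eta$.

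A quadruple with Borel sets $A,B,C \subset Q$ and $0<t<1$ is called {\it large} if
$$
\sigma(A)^{1-t}\sigma(B)^t + \sigma(C) > 1.
$$
For $r = (x,y,z,t)$, write $e_r = z - (1-t)x - ty$.

\vskip5mm
{\bf Lemma 6.1.} {\it There are boxes $\Gamma_j$ and numbers $\eta_j>0$ such that $\sup_{r \in \Gamma_j}|e_r| \to 0$ as $j \to \infty$, and every large quadruple is $\eta_j$-dense in $\Gamma_j$ for some $j$.}

\vskip5mm
{\bf Proof.} For a large quadruple whose sets have measures $a,b,c$, put $s = \min(a,b,c,t,1-t)$. Note that $0 < s \leq \frac12$. Let $\omega_n$ be the supremum of
$$
\dist\big(C',(1-t)A'+tB'\big)
$$
over all large quadruples with $s \leq \frac1n$ and all Borel sets $A',B',C' \subset Q$ of measures at least $a - \frac s2$, $b - \frac s2$, $c - \frac s2$, respectively.

We claim that $\omega_n \to 0$. If not, take a sequence of such configurations with $s \to 0$ and with distances bounded away from zero. Along a subsequence, the numbers $a,b,c,t$ and $a^{1-t}b^t$ converge to $a_0,b_0,c_0,t_0$ and $g$. The closures of $A',B',C'$ converge in the Hausdorff metric to non-empty compact sets $A_0,B_0,C_0$, of measures at least $a_0,b_0,c_0$. The set $D = (1-t_0)A_0 + t_0B_0$ is disjoint from $C_0$, and
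$$
1 - c_0 \, \leq \, g \, \leq \, (1-t_0)a_0 + t_0b_0.
$$

Let us check that $\sigma(D) \geq g$. If $t_0$ is $0$ or $1$, then $D$ is $A_0$ or $B_0$, and this is clear. If $0<t_0<1$, then $a_0b_0c_0 = 0$. When $a_0b_0 = 0$, we have $g=0$. When $c_0 = 0$, we have $a_0 = b_0 = 1$, so that $A_0 = B_0 = D = Q$. In all cases $\sigma(D) + \sigma(C_0) \geq 1$. Since $\sigma$ has full support, the disjoint non-empty compact sets $D$ and $C_0$ cover $Q$. This contradicts connectedness and proves the claim.

For each $n \geq 2$, put $\theta_n = \frac{1}{4(n+1)}$. Choose finitely many disjoint cells of diameter at most $\frac1n$ and of total measure at least $1-\theta_n$. Divide $[\frac{1}{n+1},\frac{n}{n+1}]$ into finitely many compact intervals of length at most $\frac1n$. Among the boxes formed from these cells and intervals, keep those containing a point $r$ with $|e_r| < \omega_n + \frac1n$. Throughout such a box, $|e_r| \leq \omega_n + \frac4n$. Assign the number $\theta_n$ to each of these boxes, and list them in order of increasing $n$.

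Given a large quadruple, choose $n$ with $\frac{1}{n+1} < s \leq \frac1n$. Let $A'$ be the part of $A$ lying in those chosen cells in which $A$ has density at least $\theta_n$. Then $\sigma(A') \geq a - 2\theta_n \geq a - \frac s2$. Define $B'$ and $C'$ in the same way. By the definition of $\omega_n$, there is $r \in A' \times B' \times C' \times \{t\}$ with $|e_r| < \omega_n + \frac1n$. The quadruple is $\theta_n$-dense in a listed box containing $r$.
\qed

\vskip5mm
The {\it incidence graph} of a family of points $r = (x,y,z,t)$ is the bipartite multigraph joining each $r$ to $x$, $y$ and $z$. A repeated entry thus counts as a cycle of length two. For a family of boxes whose cells have a common depth, the incidence graph joins each box to its three cells.

The next proof iterates the deletion argument of Erd\H{o}s and Hajnal [E-H]. Limits of finite expanders are a known source of acyclic Borel graphs, cf. [G-V].

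\vskip5mm
{\bf Lemma 6.2.} {\it There are compact sets $R_j \subset \Gamma_j$ such that the incidence graph of their disjoint union $\mathcal{R}$ is a forest, and $\mathcal{R}$ meets $A \times B \times C \times \{t\}$ for every large quadruple with compact $A,B,C$.}

\vskip5mm
{\bf Proof.} Put $\mathcal{E}_0 = \emptyset$ and $\gamma_n = 2^{-n}\min_{j \leq n}\eta_j$. We construct finite families of boxes $\mathcal{E}_n$, whose cells have a common depth $d_n > d_{n-1}$. Each box of $\mathcal{E}_n$ is the child of a parent from $\mathcal{E}_{n-1} \cup \{\Gamma_n\}$. This means that it is contained in the parent, and its interval is one of the two closed halves of the parent's interval. Boxes with different parents are counted as different. We require two properties.

\vskip2mm
(i) The incidence graph of $\mathcal{E}_n$ has no cycles of length at most $2n$.

(ii) A quadruple which is $\eta$-dense in a parent, with $\eta \geq \gamma_n$, is $\frac\eta2$-dense in one of its children.

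\vskip2mm
Take a large $d$ and put $M = 2^d$. The constants below do not depend on $d$. Each cell of a parent has between $cM$ and $M$ subcells of depth $d$. For every parent, every half of its interval, and every triple of subcells of depth $d$ of its three cells, select the corresponding box independently with probability $p = M^{-2}\log M$.

A cycle through $\ell \leq n$ boxes involves at most $2\ell$ cells. So the expected number of such cycles is $O(M^{2\ell}p^\ell) = O(\log^\ell M)$. With probability tending to one, there are fewer than $M$ cycles of length at most $2n$.

Now fix a parent, a half of its interval, and three families of subcells, each making up a proportion at least $\gamma_n/2$ of the respective cell. The number of selected boxes formed from these data is binomial, with mean at least $c'M\log M$. By Chernoff's bound, it is less than $M$ with probability at most $\exp(-c''M\log M)$. There are only $2^{O(M)}$ choices of the data. So, with probability tending to one, every choice yields at least $M$ selected boxes.

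Fix an outcome with both properties, and delete one box from each short cycle. This defines $\mathcal{E}_n$, with $d_n = d$. Property (i) holds, and every choice of data still yields a box. A set of density at least $\eta$ in a cell has density at least $\frac\eta2$ in a proportion at least $\frac\eta2$ of its subcells of depth $d$. Hence (ii) holds as well.

Let $R_j$ be the intersection, over $n \geq j$, of the unions of the descendants of $\Gamma_j$ in $\mathcal{E}_n$. Suppose that a quadruple with compact $A,B,C$ is $\eta_j$-dense in $\Gamma_j$. By (ii), there is a nested sequence of descendants of $\Gamma_j$, each meeting $A \times B \times C \times \{t\}$. By compactness, $R_j$ meets this set.

Finally, the diameters of the descendants of each $\Gamma_j$ tend to zero. So finitely many distinct elements of $\mathcal{R}$ lie in distinct boxes of $\mathcal{E}_n$ for large $n$, and finitely many distinct points of $X$ lie in distinct cells of depth $d_n$. A cycle in $\mathcal{R}$ would therefore give a cycle of the same length in $\mathcal{E}_n$ for all large $n$, contrary to (i).
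\qed

\vskip5mm
Let $L$ be the linear span of $X$, and let $N \subset L$ be the linear span of $\{e_r: r \in \mathcal{R}\}$. Every $w \in L$ has a unique finite expansion $w = \sum_{x \in X} w_x\,x$. The sets
$$
L_n = \Big\{\sum_{i=1}^n c_ix_i: \ |c_i| \leq n,\ \ x_i \in K_1 \cup \dots \cup K_n\Big\}
$$
are compact for the norm $|\cdot|$, and they increase to $L$.

\vskip5mm
{\bf Lemma 6.3.} {\it Let $w = \sum_{r \in G} a_re_r$, where $G \subset \mathcal{R}$ is finite and non-empty and all $a_r \neq 0$. Then at least $|G|+2$ of the coefficients $w_x$ are non-zero, and $\sum_x |w_x| \geq 2\max_r|a_r|$. Moreover, each set $N \cap L_n$ is compact.}

\vskip5mm
{\bf Proof.} The incidence graph of $G$ is a forest with $3|G|$ edges. So it involves $p \geq 2|G|+1$ points of $X$. If $\ell$ of them have degree one, then $3|G| \geq \ell + 2(p-\ell)$, which gives $\ell \geq |G|+2$. At each of these points $w_x \neq 0$.

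Give the three edges at $r$ the weights $b(r,\cdot) = 1-t,\,t,\,1$, the absolute values of the coefficients of $e_r$. They are at most $1$ and add up to $2$. Fix $r_0 \in G$, and root its component at $r_0$. If a point $x$ of this component has parent $r$, then
$$
|w_x| \, \geq \, b(r,x)\,|a_r| - \sum_{r' \ {\rm child \ of} \ x} b(r',x)\,|a_{r'}|.
$$
Sum over $x$. The root contributes $2|a_{r_0}|$. Any other $r$, with parent $x$, contributes $(2 - 2b(r,x))|a_r| \geq 0$. This proves the second assertion.

The set $Z = \{e_r: r \in \mathcal{R}\} \cup \{0\}$ is compact, since each $R_j$ is compact and $\sup_{R_j}|e_r| \to 0$. By the first two assertions, $N \cap L_n$ is the intersection of $L_n$ with the compact set $\{\sum_{i=1}^n a_iz_i: |a_i| \leq n^2,\ z_i \in Z\} \subset N$.
\qed

\vskip5mm
{\bf Proof of Theorem 1.5.} {\it Step} 1: The space. Let $Y = L/N$, and let $Y_n \subset Y$ be the image of $L_n$, with the quotient topology from $L_n$. Since $L_n - L_n \subset L_{2n}$, Lemma 6.3 shows that congruence modulo $N$ is a closed relation on $L_n$. Hence $Y_n$ is compact and metrizable. The inclusions $Y_n \to Y_{n+1}$ are embeddings. Addition $Y_n \times Y_n \to Y_{2n}$ and multiplication $[-n,n] \times Y_n \to Y_{n^2}$ are continuous.

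The inductive limit of an increasing sequence of compact Hausdorff spaces is Hausdorff, and such limits commute with finite products, cf. [F-T]. So the inductive limit topology makes $Y$ a Hausdorff topological vector space.

The set $Y \setminus \{0\}$ is $\sigma$-compact. Therefore there are neighborhoods $U_1,U_2,\dots$ of zero with $\bigcap_l U_l = \{0\}$. Shrinking them, we may assume that $[-1,1]\,U_l = U_l$ and $U_{l+1} + U_{l+1} \subset U_l$. They then form a base at zero for a weaker, metrizable vector topology on $Y$. Let $E$ be the completion of $Y$ for this topology. It is a separable $F$-space.

The natural map $\iota:X \to E$ is continuous on each $K_i$. It is injective, because a non-zero element of $N$ has at least three non-zero coefficients. Put $\mu = \iota\sigma$. This is a Radon probability measure, concentrated on the $\sigma$-compact set $\iota(X)$.

\vskip2mm
{\it Step} 2: Log-concavity. Suppose that (1.1) fails with $\alpha = 0$ for some compact $A_1,B_1 \subset E$ and some $t$. Let $C_1$ be the complement of $(1-t)A_1 + tB_1$. The preimages of $A_1,B_1,C_1$ under $\iota$ are Borel in $Q$ and form a large quadruple with $t$. By inner regularity, so do some compact subsets $A,B,C$ of these preimages. Lemma 6.2 gives $(x,y,z,t) \in \mathcal{R}$ with $x \in A$, $y \in B$, $z \in C$. But then $\iota(z) = (1-t)\iota(x) + t\iota(y)$ does not lie in $C_1$, a contradiction.

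\vskip2mm
{\it Step} 3: Lines. If three distinct points of $X$ have collinear images, a non-zero combination of them lies in $N$. By Lemma 6.3, this combination is a multiple of a single $e_r$, so the three points are the entries of $r$. Four points with collinear images would give two elements of $\mathcal{R}$ with two common entries, that is, a cycle. Hence $\iota(X)$ meets every line in at most three points.

\vskip2mm
{\it Step} 4: Failure of localization. The compact sets $A = \iota(K_1)$ and $B = \iota(K_2)$ are disjoint and have measures $\frac12$ and $\frac14$. For a compatible metric on $E$, the bounded continuous functions
$$
u_n = \big(1 - n\,\dist(\cdot,A)\big)^+ - \frac18, \qquad
v_n = \big(1 - n\,\dist(\cdot,B)\big)^+ - \frac18
$$
have positive $\mu$-integrals. Suppose that for every $n$ some hyperbolic probability measure $\nu_n$ on a line gives positive integrals to both. Then this line contains two compact sets of $\nu_n$-measure greater than $\frac18$, lying within distance $\frac1n$ of $A$ and of $B$, respectively. Replace $\nu_n$ by its normalized restriction to the convex hull $[a_n,b_n]$ of these two sets. Their measures do not decrease, and $a_n,b_n$ lie within $\frac1n$ of $A \cup B$.

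Write $\nu_n$ as the image of a hyperbolic probability measure $\tau_n$ on $[0,1]$ under $s \mapsto (1-s)a_n + sb_n$. Along a subsequence, $a_n \to a$, $b_n \to b$, and $\tau_n$ converges weakly. The parametrizations converge uniformly. So $\nu_n$ converges weakly to a hyperbolic probability measure $\nu$ on $[a,b]$ with $\nu(A) \geq \frac18$ and $\nu(B) \geq \frac18$. This measure is not a point mass, so it has no atoms by Theorem 2.1. But $A \cap [a,b]$ is finite by Step 3. The contradiction shows that $u = u_n$ and $v = v_n$ have the required property for some $n$.
\qed

\vskip5mm
{\bf Remark.} The dilation inequality also fails for this measure. With $F = E$ and $B = \iota(K_1)$, Step 3 gives $B^\delta = B$. So the left-hand side of (5.1) equals $\frac12$, while the right-hand side equals $1 - 2^{-1/\delta} > \frac12$.


\end{document}
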